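# Chasing Contests: A Short Proof of the Start-and-Stop Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Liu (2024) study a race with a deadline between a present-biased leader, who needs one breakthrough, and a time-consistent chaser, who needs two. We give a short proof of their characterization of the *$x$-start and $y$-stop* equilibrium. We keep their parameter assumptions, their belief rule, and the incentive test used in their proofs, in which the leader expects his later selves to work. When the chaser's progress is hidden, exactly one such equilibrium exists. When it is public, at most one exists, and in it the chaser stops no later than under hidden progress. The public equilibrium exists outside a parameter set that we identify, on which the original existence claim is false. The proof turns payoffs into winning probabilities and reduces the hidden contest to one decreasing function.

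## 1 Introduction

A deadline affects the two sides of an unequal race differently. A procrastinating front-runner starts when little time remains, whereas a newcomer gives up when too little remains. Chen and Liu (2024), henceforth CL, model this as a *chasing contest*. They determine both dates when the newcomer's first success is announced (the *public* contest) and when it is concealed (the *hidden* contest).

This paper asks how little is needed to prove their main theorem. By that we mean the two equilibrium characterizations and the ordering of the equilibrium dates: their Propositions 1–5 and Corollary 2. The original proof, the only one we know of, integrates rewards and costs separately. It checks the chaser's incentives under three orderings of the dates, solves the hidden contest in two regimes, and compares the policies by inverting best-response curves. We avoid each of these steps.

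### 1.1 Main Findings

The proof rests on three observations.

First, a flow cost of effort is equivalent to a fee per breakthrough. A contestant one step from the prize therefore has a payoff proportional to the probability of winning. The leader's test becomes the condition that this probability be at most a constant $\delta$.

Second, the chaser wants her first breakthrough as early as possible while it is worth the fee, and never afterwards. This gives her stopping date as a nondecreasing function $Y(x)$ of the leader's starting date, under either policy.

Third, removing a rival who is level with the leader less than doubles his chance of winning. This bound makes his perceived chance $Q(t,y)$ in the hidden contest decreasing in the date $t$. It is also nonincreasing in the chaser's stopping date $y$. Hence $Q(x,Y(x))$ is strictly decreasing, which gives existence and uniqueness in all regimes together. The comparison of the policies follows from the monotonicity of $Y$.

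We recover CL's thresholds and equations under their two assumptions and the equilibrium conditions that their proofs use (Definition 1). The printed statements need some corrections, each shown to be necessary in Section 6. In particular, public existence can fail in one of the three cases when $\delta>\sqrt3-1$, and some strict inequalities fail when a date equals zero. Section 6 also shows that the theorem is false if the leader's test uses his actual continuation payoff at dates when he waits.

As a by-product, we prove a version of CL's numerical finding that late deadlines favor disclosure, for $\delta<1/2$ and effort cost parameter $\varphi<1$.

### 1.2 Related Literature

Procrastination under present bias is analyzed by O'Donoghue and Rabin (1999), and the continuous-time preferences used here are those of Harris and Laibson (2013). Saraf et al. (2020) study competition between naive present-biased agents on a task graph. Taylor (1995) is an early study of research contests with a deadline. Green and Taylor (2016) consider a single agent who needs several breakthroughs, and CL adapt their incentive condition.

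The closest work is CL. The model, the equilibrium formulas and the comparison are theirs. So are several facts that we prove again: the formulas for the winning probabilities, the bounds $f\le\Pi\le g$ and the U-shape of $\Pi$ below, and the opposite slopes of the best responses, which they use for uniqueness in one hidden regime. The equivalence of flow costs and fees is the standard compensator identity for counting processes (Brémaud, 1981), and coupling through exponential work requirements is also standard. Our contribution is the argument built from them, especially the pathwise treatment of the chaser and the use of the doubling bound.

Section 2 sets out the game. Sections 3 and 4 treat the two policies, and Section 5 compares them. Section 6 explains the corrections, and Section 7 closes. Appendix A contains the whole proof of the main theorem, and Appendix B proves two supplements.

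## 2 The Model

A leader (he) needs one breakthrough and a chaser (she) needs two. Whoever finishes first, by the deadline $T$, receives $v>0$ and ends the contest. Working costs $c>0$ per unit of time and produces breakthroughs at rate $\lambda>0$, independently across contestants. Shirking is free and produces nothing. Both contestants are risk neutral, and there is no exponential discounting. Each instantaneous self of the leader weights all future payoffs by $\beta<1$.

Contestants observe their own effort and progress. The chaser's first breakthrough ends the *chasing stage* and begins the *contest stage*. The leader observes it only in the public contest. Put
$$\delta=\frac{\beta\lambda v-c}{\beta(\lambda v-c)},\qquad \varphi=\frac{c}{\lambda v-c}.$$
CL's two assumptions are in force throughout.

**Assumption 1.** $\delta\in(0,1)$ *and* $\varphi\in(0,1]$.

**Assumption 2.** $\delta<1-e^{-\lambda T}$.

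Under an *$x$-start* strategy, the leader works exactly at dates $t\ge x$. In the public contest he has one date $x_0$ for the chasing stage and another, $x_1$, for the contest stage. Under a *$y$-stop* strategy, the chaser works for her first breakthrough until $y$, and always works for her second. All dates, including those over which minima are taken, lie in $[0,T]$.

Let $\bar U_t$ be the leader's expected prize net of costs if he works from $t$ to the end. Working for an instant costs $c\,dt$ and, with probability $\lambda\,dt$, replaces this continuation by $v$. His incentive test is therefore
$$\beta\lambda(v-\bar U_t)\ge c. \tag{1}$$
In the hidden contest he computes $\bar U_t$ by assigning probability
$$p_t=1-e^{-\lambda\min\{t,y\}} \tag{2}$$
to the chaser having one breakthrough.

**Definition 1.** *An $x$-start and $y$-stop profile is an* equilibrium *if:*

*(L) at every date and in every information state, it prescribes work for the leader if and only if (1) holds;*

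*(C) the chaser's strategy is optimal from every date and state.*

Condition (L) is the one CL use to prove their Propositions 1–4; see, for example, (14) and (19) in their appendix. Rule (2) is their equation (4). It does not condition on the contest still running. We keep it because their formulas depend on it, and treat the Bayesian posterior for $\delta\le1/2$ in Appendix B.2.

CL make exit irreversible. This does not affect (C): we verify optimality against all effort plans, and use only changes of stopping date for uniqueness.

From now on time is measured so that $\lambda=1$. To undo this, multiply every date by $\lambda$. We write $z^+=\max\{z,0\}$ and set $\ln z=-\infty$ for $z\le0$.

## 3 Public Chasing Contest

We begin with three lemmas that serve both policies. Payoffs are measured in units of $v-c/\lambda$.

**Lemma 1.** *For a contestant who needs one breakthrough, the expected prize net of costs equals the probability of winning. For a chaser who needs two, it equals the probability of winning minus $\varphi$ times the probability of making her first breakthrough. In particular, (1) holds if and only if the leader's probability of winning by working from $t$ onward is at most $\delta$.*

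A contestant who needs one breakthrough and works from $t$ wins with probability
$$g(t)=1-e^{-(T-t)}\quad\text{or}\quad f(t)=\tfrac12\big(1-e^{-2(T-t)}\big)=g(t)-\tfrac12g(t)^2,$$
according to whether there is no rival or a working rival who also needs one. Both functions decrease strictly to zero. With $\rho=\sqrt{(1-2\varphi)^+}$, define
$$\hat x_0=\min\{t:g(t)\le\delta\}=T+\ln(1-\delta),\qquad y_H=\min\{t:f(t)\le\varphi\}=(T+\ln\rho)^+.$$
Assumption 2 says that $\hat x_0>0$.

**Lemma 2.** *Suppose the leader follows any fixed schedule in the chasing stage and works exactly at dates $t\ge x$ in the contest stage. A chaser with one breakthrough at $t$ optimally works to the end, and wins with probability*
$$B(t,x)=1-e^{-(T-t)}\cosh\big(T-\max\{t,x\}\big). \tag{3}$$
*Condition (C) holds if and only if $y=Y(x):=\min\{t:B(t,x)\le\varphi\}$. Moreover,*
$$Y(x)=y_H\ \text{ if }x\le y_H,\qquad Y(x)=\Big(T+\ln\frac{1-\varphi}{\cosh(T-x)}\Big)^+<x\ \text{ if }x>y_H. \tag{4}$$
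*The function $Y$ is continuous and nondecreasing.*

Let $\Pi(t,y)$ be the winning probability of a leader who works from $t$, against a $y$-stop chaser who has no breakthrough at $t$.

**Lemma 3.** *The function $\Pi$ is continuous and is nonincreasing in $y$. For $t<T$,*
$$f(t)<\Pi(t,y)\le g(t)<2f(t). \tag{5}$$
*For $t\ge y$ it equals $g(t)$. For $t<y$ it satisfies $\partial_t\Pi=2\Pi-1-f$ and*
$$\Pi(t,y)=\tfrac14\Big[3-2(y-t)e^{-2(T-t)}+e^{-2(y-t)}-4e^{-(T+y-2t)}\Big]. \tag{6}$$

### 3.1 Contest Stage

**Proposition 1.** *In the contest stage of the public contest, (L) and (C) hold for exactly one $x$-start profile. The chaser always works, and the leader works at dates $t\ge x_1^F$, where*
$$x_1^F=\min\{t:f(t)\le\delta\}=\big(T+\tfrac12\ln(1-2\delta)\big)^+.$$

### 3.2 Chasing Stage

**Proposition 2.** *The only possible equilibrium of the public contest has $y^F=Y(x_1^F)$ and the following dates.*

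*(i) If $\delta<\varphi$, then $y^F=\big(x_1^F+\ln\frac{1-\varphi}{1-\delta}\big)^+$ and $x_0^F=\hat x_0$.*

*(ii) If $\varphi\le\delta<1-\rho$, then $y^F=y_H$ and $x_0^F=\hat x_0$.*

*(iii) If $\delta\ge1-\rho$, then $y^F=y_H$ and $x_0^F\in[x_1^F,\hat x_0]$. When*
$$4\Pi(0,y_H)=3-\big(4/\rho+2T-1/\rho^2+2\ln\rho\big)e^{-2T}>4\delta,$$
*$x_0^F$ is the least root of $\Pi(x,y_H)=\delta$. There is no other root, except possibly $y_H$ if $\delta=1-\rho$. When the displayed inequality fails, $x_0^F=0$.*

*This profile is an equilibrium in Cases (i) and (iii). In Case (ii) it is an equilibrium if and only if $\Pi(t,y_H)>\delta$ on $[0,y_H]$, which holds whenever $\delta\le\sqrt3-1$.*

No fixed point is involved. The date $x_1^F$ determines $y^F$, which in turn determines $x_0^F$.

## 4 Hidden Chasing Contest

Under (2), the leader's perceived probability of winning by working from $t$ is
$$Q(t,y)=f(t)+e^{-\min\{t,y\}}\big(\Pi(t,y)-f(t)\big). \tag{7}$$

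**Lemma 4.** *The function $Q$ is continuous, strictly decreasing in $t$, and nonincreasing in $y$. For $t<T$ it satisfies $f<Q\le\Pi$.*

**Proposition 3.** *The hidden contest has exactly one equilibrium:*
$$x^N=\min\{x:Q(x,Y(x))\le\delta\},\qquad y^N=Y(x^N).$$

CL's two regimes are the two branches of $Y$. To describe them, put
$$\Gamma=\varphi+\Big(\frac{1-\varphi}{\rho}-1\Big)e^{-T},\qquad \bar\varphi=B(0,\hat x_0)=1-\frac{1-\delta+\delta^2/2}{1-\delta}\,e^{-T},$$
with $\Gamma=\infty$ when $\rho=0$.

**Proposition 4.** *We have $y^N=0$ if and only if $\varphi\ge\bar\varphi$, and then $x^N=\hat x_0$. Furthermore:*

*(i) If $\delta<\Gamma$, then $y^N<x^N$. If also $\varphi\le\bar\varphi$, then $x^N$ is the unique solution in $[0,T]$ of*
$$e^{x}=\frac{g(x)^2}{2(1-\varphi)}\cdot\frac{1-f(x)}{\delta-f(x)}, \tag{8}$$
*and $y^N=\ln\dfrac{g(x^N)^2}{2(\delta-f(x^N))}$.*

*(ii) If $\delta\ge\Gamma$, then $x^N\le y^N=y_H$. If $\Pi(0,y_H)>\delta$, then $x^N$ is the unique root of $Q(x,y_H)=\delta$. Otherwise $x^N=0$.*

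## 5 Comparison

The results of this section hold for the dates in Propositions 1–3. They therefore compare the two equilibria whenever the public one exists.

### 5.1 The Chaser

**Proposition 5.** *We have $y^F\le y^N$. The inequality is strict if and only if $\delta<\Gamma$ and $\varphi<\bar\varphi$.*

The chaser has the same best response $Y$ under both policies. Concealment weakly delays the competition that follows her first breakthrough, so she pursues it at least as long.

### 5.2 The Leader

**Proposition 6.** *We have $x_1^F\le x^N\le x_0^F$, and the first inequality is strict unless $x^N=0$.*

This completes the main theorem. For the supplement, note that in the public contest the leader is still waiting at $t\in(x_1^F,x_0^F)$ exactly when the chaser has no breakthrough. His expected starting date is thus
$$\bar x^F=x_1^F+\int_{x_1^F}^{x_0^F}e^{-\min\{t,y^F\}}\,dt .$$

**Proposition 7.** *Fix $\delta<1/2$ and $\varphi<1$. Then $\bar x^F<x^N$ for all sufficiently large $T$.*

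## 6 Discussions

This section records where our statements differ from CL's, and why they must.

First, consider the leader's test. Once he has started, $\bar U_t$ is his actual continuation payoff, so (1) is the condition of a sophisticated agent. Before then, (1) compares starting now with starting an instant later. That is also the calculation of a naive agent, as in CL's Appendix B.5. CL describe their solution as Markov perfect with a sophisticated leader. If this is read as putting his actual continuation payoff into (1) at waiting dates too, their Proposition 1 is false whenever $x_1^F>0$. At $t<x_1^F$ in the contest stage, his actual winning probability is $\delta e^{-(x_1^F-t)}<\delta$, so he would work. We make no claim under that reading.

Second, the restriction in Proposition 2(ii) cannot be removed. Take $\delta=0.8$, $\varphi=0.495$ and $T=5$. Both assumptions hold, $\rho=0.1$, and Case (ii) applies with $y_H=5-\ln10>2$. By (6),
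$$\Pi(0,y_H)<\tfrac34+\tfrac14e^{-4}<\delta<0.9=\Pi(y_H,y_H).$$
The leader passes the test at $0$ and fails it at $y_H$, so no $x$-start strategy satisfies (L). One could ask only that his starting date be the earliest from which (1) holds at all later dates. Under that weaker requirement, the proof in A.4 gives existence and uniqueness without exception.

Third, CL's statements omit some boundary cases.

- For $(\delta,\varphi,T)=(0.8,\,3/8,\,5)$, the same bound on $\Pi(0,y_H)$ gives $x_1^F=x^N=0$. Their Proposition 4 and Corollary 2 assert $x_1^F<x^N$.
- For $(0.1,\,0.4,\,0.5)$, we have $\delta<\Gamma$ and $\varphi>\bar\varphi$, so $y^F=y^N=0$. Their Proposition 5(ii) asserts $y^F<y^N$.
- For $\delta=1-\rho=0.74$ and large $T$, the equation in Proposition 2(iii) has two roots. Indeed, $\Pi(\cdot,y_H)$ reaches $\delta$ at $y_H$ with left derivative $\delta+\delta^2/2-1>0$, while $\Pi(0,y_H)\to3/4$.

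Last, CL's Propositions 2(iii) and 3(ii) each contain a misprinted exponent. Our formulas agree with (15) and (22) in their appendix.

## 7 Conclusion

Under CL's incentive test and belief rule, the leader starts when one winning probability falls to $\delta$, and the chaser stops when another falls to $\varphi$. The public contest is solved by substitution and the hidden contest by one monotone equation. The two are easy to compare because the chaser's best response is common to both.

## References

Brémaud, P. (1981). *Point Processes and Queues: Martingale Dynamics*. Springer.

Chen, Z. and Y. Liu (2024). Chasing contests. arXiv:2404.02756. Numbering follows the version of January 6, 2025.

Green, B. and C. R. Taylor (2016). Breakthroughs, deadlines, and self-reported progress: Contracting for multistage projects. *American Economic Review* 106, 3660–3699.

Harris, C. and D. Laibson (2013). Instantaneous gratification. *Quarterly Journal of Economics* 128, 205–248.

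O'Donoghue, T. and M. Rabin (1999). Doing it now or later. *American Economic Review* 89, 103–124.

Saraf, A., A. R. Karlin, and J. Morgenstern (2020). Competition alleviates present bias in task completion. arXiv:2009.13741.

Taylor, C. R. (1995). Digging for golden carrots: An analysis of research tournaments. *American Economic Review* 85, 872–890.

## Appendix A Proofs

We realize the technology by letting each breakthrough require an independent, exponentially distributed amount of work with mean one.

### A.1 Proof of Lemma 1

Breakthroughs arrive at rate $\lambda$ during work. Their expected number is therefore $\lambda$ times the expected working time, and the expected cost is $c/\lambda$ times their expected number. Charge this fee on arrival. The winning breakthrough then nets $v-c/\lambda$, which is one unit, and the chaser's first breakthrough costs $\varphi$ units. Finally, (1) reads
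$$\bar U_t\le v-\frac{c}{\beta\lambda}=\delta\Big(v-\frac c\lambda\Big).\qquad\square$$

### A.2 Proof of Lemma 2

*The second breakthrough.* Working without pause minimizes the chaser's finishing date and does not alter the leader's schedule. It is optimal by Lemma 1. She wins with probability $f(t)$ if $t\ge x$, and with probability $1-e^{-(x-t)}(1-f(x))$ if $t\le x$. Since $1-f(x)=e^{-(T-x)}\cosh(T-x)$, this is (3). Thus $B(\cdot,x)$ is continuous and strictly decreasing, and $B\ge f$.

*The first breakthrough.* Fix a date $t$. Let $S(s)>0$ be the probability that the leader's chasing-stage schedule yields no success on $[t,s]$. Put
$$k(s)=S(s)\big(B(s,x)-\varphi\big)\quad(t\le s\le T),\qquad k(s)=0\quad(T<s\le\infty).$$
By Lemma 1, a plan that would deliver her first breakthrough at the random date $\sigma$, followed by optimal play, is worth $\mathbb E\,k(\sigma)$.

The function $k$ is positive and decreasing before $Y(x)$, and negative from just after $Y(x)$ up to $T$. So $k^+$ is nonincreasing. If $\xi$ is her work requirement, every plan has $\sigma\ge t+\xi$, and hence
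$$k(\sigma)\le k^+(t+\xi).$$
Stopping at $Y(x)$ attains this bound almost surely. From $t=0$, stopping at $y$ is worth $\int_0^ye^{-s}k(s)\,ds$, so every other stopping date is strictly worse.

*The function $Y$.* Since $B\ge f$, we have $Y\ge y_H$. If $x\le y_H$, then $B(y_H,x)=f(y_H)\le\varphi$, so $Y(x)=y_H$. If $x>y_H$, then $B(x,x)=f(x)<\varphi$, so $Y(x)<x$, and (3) gives (4). The second branch of (4) is continuous and nondecreasing. It joins the first because $y_H\le Y(x)<x$. $\square$

### A.3 Proof of Lemma 3

Fix the work requirements. Raising $y$ can only make the chaser finish sooner, so $\Pi$ is nonincreasing in $y$. If $y\le t$ she never finishes, so $\Pi=g$ there and $\Pi\le g$ everywhere.

Giving her the first breakthrough for free also makes her finish sooner. For $t<T$ it deprives the leader of a win with positive probability, so $f<\Pi$. Also, $2f=2g-g^2>g$ for $t<T$.

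For $t\le y$, condition on the next breakthrough by either contestant:
$$\Pi(t,y)=\int_t^ye^{-2(s-t)}\big(1+f(s)\big)\,ds+e^{-2(y-t)}g(y).$$
This gives continuity, the differential equation, and (6). $\square$

### A.4 Proof of Propositions 1 and 2

In the contest stage the chaser works, by Lemma 2. The leader's test is then $f(t)\le\delta$, by Lemma 1. This proves Proposition 1.

By Lemma 2, (C) now means $y^F=Y(x_1^F)$. If $\delta\ge\varphi$, then $x_1^F\le y_H$, so $y^F=y_H$. If $\delta<\varphi$ and $x_1^F>0$, then $B(t,x_1^F)=1-(1-\delta)e^{-(x_1^F-t)}$ for $t\le x_1^F$, which gives the formula in (i). If $\delta<\varphi$ and $x_1^F=0$, then $B(0,0)=f(0)<\varphi$, and both sides of that formula vanish.

Write $y=y^F$ and $\pi=\Pi(\cdot,y)$. What remains of (L) is
$$\{t:\pi(t)\le\delta\}=[x_0^F,T].$$
Recall that $\pi=g$ on $[y,T]$, and note that $y_H\ge\hat x_0$ if and only if $\delta\ge1-\rho$.

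*Cases (i) and (ii).* Here $y<\hat x_0$; in Case (i) this is because $y\le x_1^F<\hat x_0$. Within $[y,T]$, the test holds exactly on $[\hat x_0,T]$. So $x_0^F$ must be $\hat x_0$, and (L) holds if and only if $\pi>\delta$ on $[0,y]$.

In Case (i) this is true, since $\pi>f>\delta$ before $x_1^F$ and $\pi(y)>\delta$.

Suppose it fails in Case (ii). Let $t$ be the last date before $y$ with $\pi(t)=\delta$. Then $\pi'(t)\ge0$. Also $g(t)>\delta$, so $f(t)>\delta-\delta^2/2$. Hence
$$0\le\pi'(t)=2\delta-1-f(t)<\delta+\delta^2/2-1,$$
which forces $\delta>\sqrt3-1$.

*Case (iii).* Here $\pi(y)=1-\rho\le\delta$, and $\pi<\delta$ after $y$. At a critical point in $(0,y)$ we have $\pi''=2\pi'-f'=-f'>0$. So $\pi$ has no local maximum in $(0,y)$, and $\pi(t)\le\delta$ with $t<y$ implies $\pi<\delta$ on $(t,y)$.

Thus (L) holds with $x_0^F=\min\{t:\pi(t)\le\delta\}$, and the claim about roots follows. The bounds on $x_0^F$ come from $f\le\pi\le g$. Substituting $y_H=T+\ln\rho$ in (6) gives the stated value of $\Pi(0,y_H)$. $\square$

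### A.5 Proof of Lemma 4 and Proposition 3

Continuity and the bounds on $Q$ follow from Lemma 3. Both factors of the last term in (7) are nonnegative and nonincreasing in $y$, so $Q$ is nonincreasing in $y$.

For $t\ge y$, $Q$ is a fixed weighted average of $f$ and $g$, so it decreases strictly. For $t<y$, Lemma 3 and $f'=2f-1$ give
$$\partial_tQ=f'+e^{-t}(\Pi-2f)<0,$$
by (5). This proves Lemma 4.

It follows that (L) holds if and only if $Q(x,y)\le\delta$, with equality when $x>0$. By Lemma 2, (C) holds if and only if $y=Y(x)$. Set $G(x)=Q(x,Y(x))$. The equilibria then correspond to the solutions of
$$G(x)\le\delta,\quad\text{with equality when }x>0.$$
By Lemmas 2 and 4, $G$ is continuous and strictly decreasing, and $G(T)=0$. So there is exactly one solution, namely $\min\{x:G(x)\le\delta\}$. $\square$

### A.6 Proof of Proposition 4

Since $Q(\cdot,0)=g$, a profile with $y=0$ is an equilibrium exactly when $x=\hat x_0$ and $Y(\hat x_0)=0$. The latter means $\bar\varphi\le\varphi$.

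Next we show that
$$x^N>y_H\iff G(y_H)>\delta\iff\Gamma>\delta. \tag{9}$$
The first equivalence holds because $G$ decreases. If $y_H>0$, then $f(y_H)=\varphi$, $g(y_H)=1-\rho$ and $e^{-y_H}=e^{-T}/\rho$, so $G(y_H)=\Gamma$. If $y_H=0$, then $G(0)=g(0)>\delta$. In that case $\rho\le e^{-T}$, and $1-\varphi-\rho\ge0$ gives $\Gamma\ge1-\rho\ge g(0)>\delta$ as well.

By (9) and (4), $\delta<\Gamma$ gives $y^N<x^N$, while $\delta\ge\Gamma$ gives $x^N\le y^N=y_H$. Part (ii) now follows from Lemma 4 and $Q(0,y)=\Pi(0,y)$.

Finally, let $\delta<\Gamma$ and $\varphi\le\bar\varphi$. Either $y^N>0$, or $\varphi=\bar\varphi$ and $(x^N,y^N)=(\hat x_0,0)$. In both cases $B(y^N,x^N)=\varphi$, that is, $e^{-y^N}=q(x^N)$, where
$$q(x)=\frac{e^{-T}\cosh(T-x)}{1-\varphi}=\frac{e^{-x}(1-f(x))}{1-\varphi}.$$
The equation $Q(x^N,y^N)=\delta$ then says that $x^N$ solves $f+\frac12qg^2=\delta$. This rearranges to (8) and gives the formula for $y^N$. The solution is unique because $f$, $q$ and $g$ are nonnegative and strictly decreasing on $[0,T]$. $\square$

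### A.7 Proof of Propositions 5 and 6

Since $x^N<T$, we have $f(x^N)<Q(x^N,y^N)\le\delta$. Hence $x_1^F\le x^N$, strictly if $x^N>0$. Applying $Y$ gives $y^F\le y^N$. In turn,
$$Q(x_0^F,y^N)\le\Pi(x_0^F,y^N)\le\Pi(x_0^F,y^F)\le\delta,$$
so $x^N\le x_0^F$.

If $\delta\ge\Gamma$, then $x_1^F\le x^N\le y_H$, and both stopping dates equal $y_H$. If $\varphi\ge\bar\varphi$, both are zero. Otherwise $x^N>y_H$ and $Y(x^N)>0$, so $Y$ increases strictly near $x^N$, by (4). Since $x_1^F<x^N$, we get $y^F<y^N$. $\square$

## Appendix B Additional Results

Nothing in this appendix is used in the proof of the main theorem.

### B.1 Proof of Proposition 7

The functions $f$, $g$, $B$ and $\Pi$ depend on dates only through their distances from $T$. For large $T$, the dates $x_1^F$, $y^F$ and $x_0^F$ are therefore positive and at fixed distances from $T$. By (5), $x_1^F<x_0^F$. Put
$$H(t)=e^{-\min\{t,y^F\}}\big(\Pi(t,y^F)-\delta\big),$$
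so that $H(x_0^F)=0$.

The quantity $-e^{\min\{t,y^F\}}H'(t)$ equals $1-\delta+f-\Pi$ before $y^F$, and $1-g$ after $y^F$. On $(x_1^F,x_0^F)$ both expressions exceed $1-2\delta$, by (5) and $f<\delta$. Integrating,
$$H(x_1^F)>(1-2\delta)(\bar x^F-x_1^F). \tag{10}$$
Both sides are constant multiples of $e^{-T}$.

In the hidden contest $x^N>0$, so
$$\delta-f(x^N)=e^{-\min\{x^N,y^N\}}\big(\Pi(x^N,y^N)-f(x^N)\big).$$
The right side is $O(e^{-T})$ by Propositions 5 and 6. Thus $x^N-x_1^F\to0$, and then $y^N-y^F\to0$ by (4). The right side is consequently $(1+o(1))H(x_1^F)$.

The left side is $(1-2\delta+o(1))(x^N-x_1^F)$, because $f'(x_1^F)=2\delta-1$. By (10), the ratio $(x^N-x_1^F)/(\bar x^F-x_1^F)$ tends to a limit greater than one. $\square$

### B.2 Bayesian Beliefs

**Proposition B.1.** *Let $\delta\le1/2$, and replace (2) by the posterior conditional on the contest still running. The hidden contest again has exactly one equilibrium, and it satisfies $x_1^F\le x^N\le x_0^F$ and $y^F\le y^N$.*

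*Proof.* Put $m=\min\{t,y\}$. By date $t$, the chaser's strategy yields no breakthrough with probability $e^{-m}$, and exactly one with probability $me^{-t}$. The posterior $p$ thus has odds $me^{m-t}$, which are nondecreasing in $y$. Hence $\tilde Q=pf+(1-p)\Pi$ is continuous, lies between $f$ and $\Pi$, and is nonincreasing in $y$.

The chaser finishes at hazard rate $p<1$, so $\partial_t\tilde Q=(1+p)\tilde Q-1$. This is negative wherever $\tilde Q\le\delta$. Therefore $\tilde Q(\cdot,y)$ exceeds $\delta$ before $X(y)=\min\{t:\tilde Q(t,y)\le\delta\}$ and is below $\delta$ afterwards. It follows that (L) means $x=X(y)$, and that $X$ is continuous and nonincreasing.

The function $x-X(Y(x))$ is continuous and strictly increasing. It is nonpositive at $0$ and positive at $T$, so it has exactly one zero. The weak inequalities follow as in A.7, from $f\le\tilde Q\le\Pi$. $\square$
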